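\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\LAG}{\mathsf{LAG}}

\title{Online Transmitter-Receiver Energy Harvesting with Extra Energy: Tight Competitive Ratios Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fixed number of bits must be sent as early as possible over a link whose transmitter and receiver both harvest energy, with infinite batteries and a central controller. For arbitrary arrivals, the best known online guarantee is twice the offline finish time. We study how it changes when the online algorithm may spend $\alpha$ times the transmitter's harvest and $\beta$ times the receiver's. For the Gaussian channel and deterministic algorithms, the optimal competitive ratio is found exactly for every $\beta\ge1$, provided $\alpha$ is above an explicit threshold depending on $\beta$. Its value is $1+(1-\sqrt{\beta-1})^2$ for $\beta\le1.145$, and it remains a lower bound for every $\alpha$. In the same setting with $\alpha=\beta$, the optimal ratio is $2-\Theta(\sqrt{\beta-1})$ as $\beta\downarrow1$ and $1+(1+o(1))e^{-\beta}$ as $\beta\to\infty$. For every rate function admitted by the model, any extra energy at both ends gives a ratio below two, while without extra energy even randomized algorithms cannot beat two.
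\end{abstract}

\section{Introduction}
A link that runs on harvested energy must decide how to spend it before knowing how much more will come. A basic measure of the cost of this uncertainty is the competitive ratio for sending a given message: the worst-case ratio of the finish time of an online algorithm to that of the best offline policy.

When only the transmitter harvests, the offline problem was solved by Yang and Ulukus \cite{YU}. Vaze \cite{Vaze} gave a $2$-competitive online algorithm, and Zheng, Zhou and Niu \cite{ZZN} showed that $2$ cannot be reduced. Rezaee, Mirmohseni and Aref \cite{RMA} extended these results to continuous energy and data arrivals. Satpathi, Nagda and Vaze \cite{SNV} added a harvesting receiver, which draws a fixed power whenever it is \textit{on}. They proved that the ratio $2$ is still achievable, and gave a matching lower bound whose last step is a numerical evaluation for the Gaussian rate function. Such links have also been studied for long-term throughput under random arrivals \cite{DV,SMV}.

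The lower bound of \cite{SNV} uses an input that supplies exactly the energy that the message needs. A designer can avoid this situation by providing a margin, for example a larger harvester or a more efficient receiver. In this paper, we find what such a margin is worth. The online algorithm may spend $\alpha$ times the energy harvested at the transmitter and $\beta$ times that harvested at the receiver, while the offline policy has no margin. This comparison is known as resource augmentation \cite{ST,KP}. The online result of \cite{SNV} is the case $\alpha=\beta=1$. We show that the ratio $2$ in that case is optimal for every rate function of the model, even with randomization, so some relaxation is needed to go below it.

Our main result is for the Gaussian channel and deterministic algorithms. We give an explicit function $\Lambda$ such that a ratio of $1+\kappa$, $0<\kappa\le1$, requires $\beta\ge\Lambda(\kappa)$, however large $\alpha$ is. Conversely, with $\beta=\Lambda(\kappa)$ and $\alpha\ge1+(2+e^{-1}\ln(1/\kappa))/\kappa$, our algorithm comes arbitrarily close to the ratio $1+\kappa$. Thus, a margin at the transmitter alone leaves the ratio at $2$, and no finite margins bring it to $1$. On the other hand, once $\alpha\ge5.51$, a receiver margin of $8.6\%$ brings it to $1.5$.

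The algorithm lets the transmitter offer a rate that depends only on its own harvest, and keeps the receiver \textit{on} just long enough to protect the target ratio. Spending only what a target ratio requires is the threat-based principle of one-way trading \cite{EFKT}, developed further in \cite{Lin}; see \cite{Wang} for trading with rate limits. Those works maximize revenue from a given inventory. Here the objective is time, the inventory of receiver time is replenished by an adversary, and the rate itself costs energy.

Next, we consider equal margins at the two ends. For the Gaussian channel and deterministic algorithms, a margin of $1+\epsilon$ gives the optimal ratio $2-\Theta(\sqrt\epsilon)$ for small $\epsilon$, and a large margin $\lambda$ gives the optimal ratio $1+(1+o(1))e^{-\lambda}$. For every rate function of the model, a margin of $1+\epsilon$ with $\epsilon\le1/8$ gives a ratio of at most $2-\epsilon/3$. As in the corresponding result of \cite{SNV}, we assume infinite batteries and a central controller throughout.

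\section{System Model}
We use the model of \cite{SNV}. Let $\cE(t)$ be the energy harvested by the transmitter in $[0,t]$, and let $\Gamma(t)$ be the \textit{on} time that the receiver's harvest in $[0,t]$ can pay for. Both are non-decreasing, right-continuous step functions with finitely many jumps in any bounded interval. A policy is a piecewise constant power $p(t)\ge0$. The link is \textit{on} when $p(t)>0$, and then has rate $g(p(t))$. We write $U(t)$, $C(t)$ and $B(t)$ for the transmit energy used, the \textit{on} time used, and the bits sent by time $t$.

As in \cite{SNV}, $g$ is continuous, increasing, concave and unbounded with $g(0)=0$, and $g(p)/p$ is convex and decreases to $0$. We call such a function \emph{admissible}. We divide $g$ by the message size, so a policy finishes when $B(t)=1$. For the \emph{Gaussian channel}, $g$ is a multiple of $\ln(1+p)$, and rescaling time and energy by a common factor makes $g(p)=\ln(1+p)$. Our results therefore hold for every message size. In the Gaussian case, the energy per bit at rate $r$ is the increasing convex function
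\[
\varphi(r)=(e^r-1)/r,\qquad \varphi(0)=1 .
\]

An offline policy knows the input and obeys $U\le\cE$ and $C\le\Gamma$. We consider inputs on which some offline policy finishes, and denote the optimal finish time by $T_O$. An online algorithm $A$ with \emph{margins} $\alpha,\beta\ge1$ knows only the arrivals so far, and obeys
\begin{equation}\label{eq:margins}
U(t)\le\alpha\cE(t),\qquad C(t)\le\beta\Gamma(t)\qquad\text{for all }t.
\end{equation}
Its finish time is $T_A$, which is infinite if it never finishes. The optimal competitive ratio is
\[
\sr(\alpha,\beta)=\inf_A\ \sup_{\cE,\Gamma}\ T_A/T_O,
\]
where the infimum is over deterministic algorithms. By \cite{SNV}, $\sr(1,1)\le2$. In all upper bound proofs, we fix an input and an offline policy that finishes at time $T$. The set of its \textit{on} times is $W$, of total length $|W|$.

With $z^+=\max(z,0)$, define
\[
I(t)=\sup_{s\le t}\,(s-\Gamma(s))^+,\qquad G(t)=t-I(t),\qquad \Phi(t)=G(t)\,g\!\left(\frac{\cE(t)}{G(t)}\right),
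\]
where $\Phi=0$ if $G=0$. The function $I$ is non-decreasing and $1$-Lipschitz. Hence $G$ is continuous and non-decreasing, and $G(t)\le\min(t,\Gamma(t))$. An offline policy is \textit{off} for at least $I(t)$ time in $[0,t]$, so it has $C(t)\le G(t)$. By concavity, \textit{on} time at most $d$ and energy at most $E$ carry at most $d\,g(E/d)$ bits, and this expression is non-decreasing in $d$ and $E$. So $\Phi$ is non-decreasing and right-continuous, and
\begin{equation}\label{eq:Phi}
B(t)\le\Phi(t^-)\qquad\text{for every offline policy.}
\end{equation}

Finally, for $a\ge1$, let
\[
h_a(t)=\max\{g(p):\ p\ge0,\ p\le a\,\cE(t)\,g(p)\}
\]
be the largest rate that costs at most $a\cE(t)$ per bit. It is a non-decreasing, right-continuous step function. The online algorithms of \cite{Vaze,SNV} start transmitting at rate $h_1$.

\begin{lemma}\label{lem:rate}
If a finite collection of transmissions of total duration $d$ carries $b>0$ bits with energy at most $a\cE(t)b$, then $h_a(t)\ge b/d$. In particular, $|W|h_a(T)\ge1$.
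\end{lemma}
\begin{proof}
The average power $p$ has $g(p)\ge b/d$ by concavity, so $p\le a\cE(t)b/d\le a\cE(t)g(p)$.
\end{proof}

\section{ONLINE ALGORITHM WITH ENERGY MARGINS}
We first define the receiver margin that corresponds to a ratio $1+\kappa$, where $0<\kappa\le1$. Put $w_n=1-n\kappa$ for $n\ge0$, and let $m=m(\kappa)$ solve
\begin{equation}\label{eq:m}
m=\kappa\prod_{n\ge0}\max(1,w_n/m).
\end{equation}
The right side is continuous and non-increasing in $m$. It is at least $\sqrt\kappa$ at $m=\sqrt\kappa$, and equals $\kappa$ at $m=1$. So the solution is unique and lies in $[\sqrt\kappa,1]$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\kappa)=1+\kappa-m+\sum_{n\ge0}(w_n-m)^+,\qquad
\mu(\kappa)=1+\frac{2+e^{-1}\ln(1/\kappa)}{\kappa}.
\end{equation}
Let $\psi_z(w)=w-z-z\ln(w/z)$ for $w>z$, and $\psi_z(w)=0$ otherwise. By \eqref{eq:m}, $\Lambda(\kappa)=F(\kappa,m)$, where
\begin{equation}\label{eq:F}
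F(\kappa,z)=1+\kappa-z+z\ln(z/\kappa)+\sum_{n\ge0}\psi_z(w_n).
\end{equation}
Lemma \ref{lem:Lambda}, proved in Appendix \ref{app:Lambda}, shows that each $\beta\ge1$ corresponds to exactly one $\kappa$.

\begin{lemma}\label{lem:Lambda}
$\Lambda$ is a continuous, strictly decreasing bijection from $(0,1]$ to $[1,\infty)$. It equals $1+(1-\sqrt\kappa)^2$ for $\kappa\ge(3-\sqrt5)/2$, and $\Lambda(\kappa)=\ln(1/\kappa)+o(1)$ as $\kappa\to0$.
\end{lemma}

In this section, write $h=h_\alpha$, and let
\begin{equation}\label{eq:x}
x(t)=\int_{I(t)}^t h(s)\,ds-\kappa I(t)h(t).
\end{equation}

\textit{Idea:} The integral in \eqref{eq:x} bounds what an offline receiver could have collected at the rates $h$. We may lag behind it by $\kappa$ bits. We may lag by a further $\kappa I(t)h(t)$ bits, because the time that the offline policy spends \textit{off} also extends our deadline. We send no more than this requires, since receiver time may be worth more later.

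\textit{Online Algorithm $\LAG$:} Fix $\kappa\in(0,1]$ and $\zeta>0$. Let $t_0$ and $t_R$ be the first times at which $G(t)h(t)\ge\kappa$ and $G(t)h(t)\ge1$, respectively. Then $0<t_0\le t_R$. Put $t_j=(1+\zeta)^jt_0$.
\begin{itemize}
\item Whenever the link is \textit{on}, its rate is $h(t)$. It is \textit{off} before $t_0$.
\item For $t\in[t_j,t_{j+1})$ with $t<t_R$, it is \textit{on} if and only if $B(t)<x(t_j)-\kappa$.
\item From $t_R$ onwards, it stays \textit{on} until the message is sent.
\end{itemize}

Lemma \ref{lem:feasible} is the key step. It bounds the receiver time used on an arbitrary input by an average over shifted time grids, in the spirit of the shifting technique of \cite{HM}.

\begin{lemma}\label{lem:feasible}
For every admissible $g$ and every $\alpha\ge1$, $\LAG$ satisfies \eqref{eq:margins} with $\beta=\Lambda(\kappa)$.
\end{lemma}
\begin{proof}
Until time $t$, the energy per bit is at most $\alpha\cE(t)$. So $U(t)\le\alpha\cE(t)B(t)\le\alpha\cE(t)$. For the receiver, we show that
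\begin{equation}\label{eq:inv}
C(t)\le G(t)\big(\Lambda(\kappa)-1+B(t)\big)\qquad\text{for }t\le t_R.
\end{equation}
This is enough. After $t_R$ the rate is at least $1/G(t_R)$, so the remaining \textit{on} time is at most $G(t_R)(1-B(t_R))$, and the total is at most $\Lambda(\kappa)G(t_R)$.

Fix $t\le t_R$. If $G(t)=0$, the link has not been \textit{on}. Otherwise, change the unit of time so that $G(t)=1$, which leaves $x$, $B$ and the product $Gh$ unchanged. Since $Gh<1$ before $t$ and $G$ is continuous, $h(s)\le1$ for $s<t$. For these $s$, we also have $I(s)\ge(s-1)^+$. The expression \eqref{eq:x} is non-increasing in $I$, and $\int_{(s-1)^+}^s\lfloor v\rfloor\,dv=(s-1)^+$. As $h$ is non-decreasing,
\begin{equation}\label{eq:window}
x(s)\le\int_{(s-1)^+}^s h(v)\,dv-\kappa(s-1)^+h(s)\le\int_{(s-1)^+}^s w_{\lfloor v\rfloor}h(v)\,dv .
\end{equation}
For $\xi\in(0,1)$, let $X_\xi(s)$ be the maximum of $\kappa$ and the numbers $w_nh(\xi+n)$ with $n\ge0$ and $\xi+n\le s$. The interval $((s-1)^+,s]$ contains at most one point $\xi+n$, so \eqref{eq:window} gives $x(s)\le\int_0^1X_\xi(s)\,d\xi$. This integral is non-decreasing in $s$ and at least $\kappa$. By the rule of $\LAG$,
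\begin{equation}\label{eq:dom}
B(s)\le\int_0^1\big(X_\xi(s)-\kappa\big)\,d\xi\qquad\text{for }s<t.
\end{equation}

Neither $B$ nor $X_\xi$ increases where $h=0$. On the rest of $[0,t)$, the step function $1/h-1$ is non-negative and non-increasing. Summation by parts and \eqref{eq:dom} therefore give
\begin{equation}\label{eq:waste}
C(t)-B(t)=\int_{[0,t)}\Big(\frac1h-1\Big)dB\le\int_0^1\int_{[0,t)}\Big(\frac1h-1\Big)dX_\xi\,d\xi .
\end{equation}
Fix $\xi$, and let $\kappa=y_0<\dots<y_k$ be the values of $X_\xi$ on $[0,t)$. For $i\ge1$, we have $y_i=w_{n_i}h(\xi+n_i)$ with distinct indices $n_i$. For $w>0$, the maximum of $w(1-u)+m\ln u$ over $0<u\le1$ is $\psi_m(w)$. Taking $u=y_{i-1}/y_i$, the inner integral in \eqref{eq:waste} is
\[
\sum_{i=1}^k w_{n_i}\Big(1-\frac{y_{i-1}}{y_i}\Big)-(y_k-\kappa)\le\sum_{n\ge0}\psi_m(w_n)+m\ln\frac{y_k}{\kappa}-y_k+\kappa .
\]
The right side is largest at $y_k=m$, where it equals $F(\kappa,m)-1=\Lambda(\kappa)-1$. This proves \eqref{eq:inv}.
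\end{proof}

Lemma \ref{lem:time} reduces the bound on the finish time to an inequality for the rates $h$.

\begin{lemma}\label{lem:time}
Suppose that, for some $\delta\ge0$,
\begin{equation}\label{eq:mix}
\int_W h(s)\,ds+\kappa|W|h(T)\ge1+\kappa-\delta .
\end{equation}
Then $T_{\LAG}\le(1+\kappa+\delta+\zeta)T$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:rate} and $|W|\le G(T)\le T$, we have $t_R\le T$ and $Th(T)\ge1$. Since $h$ is non-decreasing and $I(T)\le T-|W|$,
\begin{equation}\label{eq:xT}
x(T)\ge\int_Wh(s)\,ds-\kappa(T-|W|)h(T)\ge1+\kappa-(\kappa+\delta)Th(T).
\end{equation}
Monotonicity of $I$ and $h$ also gives
\begin{equation}\label{eq:growth}
x(t')-x(t)\le(t'-t)h(t')\qquad\text{for }t\le t'.
\end{equation}

We claim that $B(t_{j+1})\ge x(t_j)-\kappa$ for all $j\ge0$, unless $\LAG$ has finished. For $j=0$, this holds because $x(t_0)\le G(t_0)h(t_0^-)\le\kappa$. For $j\ge1$, induction and \eqref{eq:growth} show that at most $(t_j-t_{j-1})h(t_j)$ bits are missing at $t_j$. The interval $[t_j,t_{j+1})$ is long enough to send them.

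Now let $t_j\le T<t_{j+1}$. By the claim, \eqref{eq:xT} and \eqref{eq:growth}, at most $((\kappa+\delta)T+T-t_j)h(T)$ bits remain at $t_{j+1}$. From then on, the link is \textit{on} at rate at least $h(T)$. It finishes by $t_{j+1}-t_j+(1+\kappa+\delta)T$, and $t_{j+1}-t_j\le\zeta T$.
\end{proof}

The offline policy can exceed the rate $h$ in short bursts, whatever the value of $\alpha$. Lemma \ref{lem:tx} shows that the term $\kappa|W|h(T)$ in \eqref{eq:mix} pays for these bursts.

\begin{lemma}\label{lem:tx}
(a) For the Gaussian channel and $\alpha\ge\mu(\kappa)$, \eqref{eq:mix} holds with $\delta=0$.

(b) For every admissible $g$ and every integer $n$ with $1/\kappa\le n\le\alpha$, it holds with $\delta=(1+\ln n)/n$.
\end{lemma}
\begin{proof}
(a) Here $p$ and $U$ refer to the offline policy. Put
\[
\nu=\frac{\kappa}{1+\kappa},\qquad c(r)=e^{-r}\varphi(r)=\frac{1-e^{-r}}r,\qquad R(u)=\varphi^{-1}(\max(1,\alpha u)).
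\]
Then $h(s)=R(\cE(s))\ge R(U(s))$. Let $H=R(U(T))$, which is positive because $U(T)>1$. Let $y(s)=(1-\nu)R(U(s))+\nu H\in(0,H]$. It suffices to show that $Y=\int_Wy(s)\,ds\ge1$.

Apply $\ln z\le z-1$ to $z=(1+p)e^{-y}$. As $c$ is decreasing,
\[
\ln(1+p)\le y-(1-e^{-y})+pe^{-y}\le(1-c(H))y+pe^{-y}.
\]
Integrating over $W$ gives $1\le(1-c(H))Y+Z$, where $Z=\int e^{-y}\,dU$. Since $c(H)<1$, it remains to prove that $Z\le c(H)$. We substitute $\alpha U=\varphi(r)$ where $\alpha U\ge1$, and integrate by parts:
\begin{equation}\label{eq:Z}
\alpha Z=e^{-\nu H}\Big(1+\int_0^He^{-(1-\nu)r}\varphi'(r)\,dr\Big)=c(H)+(1-\nu)\int_0^He^{-\nu(H-r)}c(r)\,dr .
\end{equation}
The function $1/c(r)-r=1/\varphi(r)$ is decreasing, so $c(r)/c(H)\le1+(H-r)c(r)$ for $r\le H$. The weight $(H-r)e^{-\nu(H-r)}$ is at most $1/(e\nu)$, and its integral over $[0,H]$ is at most $1/\nu^2$. Among weights with these two bounds, the integral against the decreasing function $c$ is largest for the constant weight $1/(e\nu)$ on $[0,e/\nu]$. Using $c(r)\le\min(1,1/r)$,
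\[
\int_0^H(H-r)e^{-\nu(H-r)}c(r)\,dr\le\frac1{e\nu}\int_0^{e/\nu}c(r)\,dr\le\frac{2+\ln(1/\nu)}{e\nu}.
\]
Finally, $(1-\nu)/\nu=1/\kappa$, $1/\nu\le2/\kappa$ and $2+\ln2<e$. So \eqref{eq:Z} gives
\[
\frac{\alpha Z}{c(H)}\le1+\frac1\kappa\Big(1+\frac{2+\ln(1/\nu)}e\Big)\le\mu(\kappa)\le\alpha .
\]

(b) Cut the offline policy into $n$ consecutive pieces of $1/n$ bits, with \textit{on} times $d_1,\dots,d_n$. By Lemma \ref{lem:rate} and $\alpha\ge n$, we have $h\ge1/(nd_i)$ from the end of piece $i$ onwards. The inequality of arithmetic and geometric means gives
\[
\int_Wh(s)\,ds+\frac{|W|h(T)}n\ge\frac1n\Big(\sum_{i=1}^{n-1}\frac{d_{i+1}}{d_i}+\frac{d_1}{nd_n}\Big)\ge n^{-1/n}\ge1-\frac{\ln n}n .
\]
Adding $(\kappa-1/n)|W|h(T)\ge\kappa-1/n$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\kappa\le1$ and $\beta\ge\Lambda(\kappa)$. For the Gaussian channel and $\alpha\ge\mu(\kappa)$, we have $\sr(\alpha,\beta)\le1+\kappa$. For every admissible $g$ and every integer $n$ with $1/\kappa\le n\le\alpha$, we have $\sr(\alpha,\beta)\le1+\kappa+(1+\ln n)/n$.
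\end{theorem}
\begin{proof}
Combine Lemmas \ref{lem:feasible}--\ref{lem:tx}, and let $\zeta\to0$.
\end{proof}

\section{LOWER BOUNDS AND THE OPTIMAL COMPETITIVE RATIO}
The next theorem is our main result. It shows that the receiver margin of $\LAG$ cannot be reduced.

\begin{theorem}\label{thm:main}
For the Gaussian channel, let $\beta\ge1$ and $\kappa=\Lambda^{-1}(\beta)$. Then $\sr(\alpha,\beta)\ge1+\kappa$ for every $\alpha\ge1$, and
\[
\sr(\alpha,\beta)=1+\kappa\qquad\text{for every }\alpha\ge\mu(\kappa).
\]
For $1\le\beta\le(9-3\sqrt5)/2=1.145\ldots$, we have $\kappa=(1-\sqrt{\beta-1})^2$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:Lambda} and Theorem \ref{thm:upper}, it suffices to prove the following for an arbitrary $\kappa\in(0,1)$: if an algorithm $A$ with margins $\alpha,\beta$ has ratio at most $1+\kappa$, then $\beta\ge\Lambda(\kappa)$. We construct inputs on which the affordable rate rises in steps. At each step $A$ must spend receiver time, in case that step is the last.

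Let $k$ be the number of indices $n$ with $w_n>m$. Put $y_0=\kappa$ and $y_{n+1}=y_nw_n/m$ for $0\le n<k$. By \eqref{eq:m}, $y_k=m$. The numbers $v_n=y_n/m$ satisfy
\[
0<v_0<\dots<v_k=1,\qquad w_nv_n=y_{n+1}\quad(n<k).
\]
For $\gamma>0$, let $p_n=e^{v_n/\gamma}-1$. For $0\le n\le k$, define the input $\sigma_n$ as follows.
\begin{itemize}
\item The receiver gets \textit{on} time $\gamma$ at time $0$.
\item The transmitter gets energy $\gamma p_j$ at time $j\gamma$, for $j=0,\dots,n$.
\item At time $(n+1)\gamma$, the receiver gets $\gamma(1/v_n-1)$ and the transmitter gets $\gamma p_n(1/v_n-1)$.
\end{itemize}
On $\sigma_n$, an offline policy can use power $p_n$ from time $n\gamma$ for a duration $\gamma/v_n$. Hence $T_O\le\gamma(n+1/v_n)$. The inputs $\sigma_n$ and $\sigma_k$ agree before time $(n+1)\gamma$, and in $\sigma_k$ the receiver gets only $\gamma$ in total.

Let $K=\alpha(k+1/v_0)$. On $\sigma_n$, and also on $\sigma_k$ before time $(n+1)\gamma$, algorithm $A$ can spend at most $K\gamma p_n$ energy. With this energy, an \textit{on} time $u\gamma$ carries at most
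\begin{equation}\label{eq:highsnr}
u\gamma\ln(1+Kp_n/u)\le u\gamma\ln(1+p_n)+u\gamma\ln(1+K/u)\le uv_n+K\gamma
\end{equation}
bits. Below, the constants in $O(\gamma)$ depend only on $\alpha$ and $\kappa$.

Run $A$ on $\sigma_k$. Let $u_j\gamma$ be its \textit{on} time in $[j\gamma,(j+1)\gamma)$ for $j<k$, and let $u_k\gamma$ be its \textit{on} time after $k\gamma$. Put $b_n=\sum_{j\le n}u_jv_j$. Since $A$ finishes, \eqref{eq:highsnr} gives $b_k\ge1-O(\gamma)$. For $n<k$, it behaves in the same way on $\sigma_n$ before $(n+1)\gamma$, and must finish there by $(1+\kappa)\gamma(n+1/v_n)$. So
\[
1\le b_n+v_n\big((1+\kappa)(n+1/v_n)-n-1\big)+O(\gamma),
\]
that is, $b_n\ge y_{n+1}-\kappa-O(\gamma)$. Summing by parts twice,
\begin{align*}
\beta\ge\sum_{j=0}^ku_j&=b_k+\sum_{n<k}\Big(\frac1{v_n}-\frac1{v_{n+1}}\Big)b_n\\
&\ge1-(y_k-\kappa)+\sum_{n<k}\frac{y_{n+1}-y_n}{v_n}-O(\gamma)=\Lambda(\kappa)-O(\gamma).
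\end{align*}
The last step uses $y_k=m$ and $(y_{n+1}-y_n)/v_n=w_n-m$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{example}
By \eqref{eq:Lambda}, the ratios $1.5$, $1.2$ and $1.1$ need receiver margins of approximately $1.086$, $1.373$ and $1.751$. Transmitter margins of $5.51$, $14$ and $29.5$, respectively, are enough to make these values exact.
\end{example}

Theorem \ref{thm:main} gives $\sr(\alpha,1)=2$ for the Gaussian channel and every $\alpha$. Without margins, the lower bound extends to every rate function and to randomized algorithms, for which $T_A$ is replaced by its expectation on a fixed input. As in \cite{SNV}, the proof uses inputs that leave nothing to waste.

\begin{theorem}\label{thm:nomargin}
For every admissible $g$ and $\alpha=\beta=1$, no randomized online algorithm has competitive ratio below $2$.
\end{theorem}
\begin{proof}
Concavity of $g$ allows only downward jumps of $g'$, and convexity of $g(p)/p$ allows only upward jumps. So $g'$ exists and is continuous on $(0,\infty)$. It is positive and tends to $0$, so it takes uncountably many values, and only countably many of them on non-degenerate intervals. Hence there are uncountably many $p>0$ whose tangent meets the graph of $g$ only at $p$. We can choose two such points $p<q$ with $g(p)/g(q)$ arbitrarily close to $1$.

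Suppose that an input supplies \textit{on} time $1/g(p)$ and energy $p/g(p)$ in total. Bound $g$ by its tangent at $p$, whose slope and intercept are non-negative. This shows that a policy can finish only if its power is $p$ whenever it is \textit{on}. The same holds for $q$.

Let $\gamma=1/g(q)$. At time $0$, give the receiver $\gamma$ and the transmitter $p\gamma$. At time $\gamma$, raise these totals either to $(1/g(q),q/g(q))$ or to $(1/g(p),p/g(p))$. An offline policy finishes on the first input by starting at time $\gamma$. On the second, it can start at time $0$ and finish at $1/g(p)$.

An algorithm with a finite ratio finishes almost surely on both inputs. It cannot distinguish them before time $\gamma$, so it is almost surely \textit{off} until then. On the second input, it finishes no earlier than $\gamma+1/g(p)$. Its ratio is therefore at least $1+g(p)/g(q)$.
\end{proof}

\textit{Discussion:} The inputs in Theorem \ref{thm:main} have a high signal-to-noise ratio. There, a constant factor in power has a negligible relative effect on the rate, as \eqref{eq:highsnr} shows. This is why transmit energy cannot replace receiver time.

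\section{EQUAL MARGINS AT TRANSMITTER AND RECEIVER}
Equality in Theorem \ref{thm:main} was proved with a larger margin at the transmitter than at the receiver. We now take $\alpha=\beta$, and treat small and large margins in turn.

\subsection{Small margins}
\textit{Online Algorithm $\mathsf{EARLY}$:} Fix $\delta,f\in(0,1)$ and $a\ge1$. Let $s_0$ and $s_1$ be the first times at which $\Phi\ge1-\delta$ and $\Phi\ge1$, respectively. From $s_0$, transmit with power $\cE(s_0)/G(s_0)$ until $f$ bits are sent or time $s_1$ is reached. From $s_1$, transmit at rate $h_a(t)$ until the message is sent. At all other times, stay \textit{off}.

\begin{theorem}\label{thm:small}
Let $0<\epsilon\le1/8$. For the Gaussian channel,
\[
2-2\sqrt\epsilon+\epsilon\ \le\ \sr(1+\epsilon,1+\epsilon)\ \le\ 2-\sqrt{\epsilon/2}+\epsilon .
\]
For every admissible $g$, $\sr(1+\epsilon,1+\epsilon)\le2-\epsilon/3$.
\end{theorem}
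\begin{proof}
The lower bound is from Theorem \ref{thm:main}. For the upper bounds, suppose that the first phase sends $b\le f$ bits. It uses at most a fraction $b/(1-\delta)$ of $\cE(s_0)$ and of $G(s_0)$. By Lemma \ref{lem:rate}, $h_a(s_1)\ge1/G(s_1)$. So, by time $t$, the second phase uses energy at most $a(1-b)\cE(t)$ and \textit{on} time at most $(1-b)G(s_1)$. A margin of $a+f\delta/(1-\delta)$ at both ends is therefore enough. It equals $1+\epsilon$ for each of the choices
\begin{align*}
\text{Gaussian channel:}&\quad\delta=\sqrt{2\epsilon},\quad f=\delta(1-\delta)/2,\quad a=1;\\
\text{general }g\text{:}&\quad\delta=1/2,\quad f=\epsilon/3,\quad a=1+2\epsilon/3 .
\end{align*}
In both cases, $f\le\delta(1-\delta)/2$ and the claimed ratio is $2-f$.

By \eqref{eq:Phi}, $s_0\le s_1\le T$. If $B(T)$ denotes the bits sent online by time $T$, then
\begin{equation}\label{eq:early}
T_{\mathsf{EARLY}}\le T+\frac{1-B(T)}{h_a(T)},\qquad h_a(T)\ge\frac1T .
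\end{equation}
Write $s_0=(1-u)T$. The rate in both phases is at least $(1-\delta)/T$, so $B(T)\ge\min(f,(1-\delta)u)$. If $u\ge\delta/2$, this is $f$, and \eqref{eq:early} gives the result.

Now let $u<\delta/2$. It suffices to show that $h_a(T)\ge1/((1-f)T)$. By \eqref{eq:Phi}, the offline policy sends $\delta'\ge\delta$ bits in $[s_0,T]$, and in particular $u>0$.

For the Gaussian channel, let $r(t)$ be the offline rate. Then $r(t)\,dt$ is a probability measure, and Jensen's inequality gives $\cE(T)\ge\int\varphi(r)r\,dt\ge\varphi(\int r^2dt)$. By the Cauchy--Schwarz inequality on $[0,s_0]$ and on $[s_0,T]$,
\[
Th_1(T)\ge T\int_0^Tr^2dt\ge\frac{(1-\delta')^2}{1-u}+\frac{\delta'^2}u=1+\frac{(\delta'-u)^2}{u(1-u)}\ge\frac1{1-\delta/2}\ge\frac1{1-f}.
\]

For general $g$, take the offline policy with its durations multiplied by $2-a$, together with its part after $s_0$ with durations multiplied by $(a-1)/\delta'$. This collection carries the whole message. Since $\delta'\ge1/2$ and $u<1/4$, its energy is at most $a\cE(T)$ and its duration is at most $(1-(a-1)/2)T=(1-f)T$. Lemma \ref{lem:rate} completes the proof.
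\end{proof}

\subsection{Large margins}
In this subsection, the channel is Gaussian. To save transmit energy, we raise the power after an arrival and then let it fall. The rule uses the largest average arrival rate over past intervals, a quantity familiar from speed scaling \cite{BKP}.

\textit{Online Algorithm $\mathsf{TRACK}$:} Fix $\kappa\in(0,1)$, $\rho\ge1$ and $0<\eta\le0.01$. Let $t_0>0$ be the first time at which $\Phi\ge\kappa$, and put $t_j=(1+\eta)^jt_0$. Write $G_j=G(t_j)$, $E_j=\cE(t_j^-)$ and $\Phi_j=\Phi(t_j^-)$, so that $\Phi_0\le\kappa$. For $j\ge1$, let $\ell_j=t_j-t_{j-1}$ and $q_j=(E_j-E_{j-1})/\ell_j$. Set $q_j=0$ for $j\le0$. For $j\ge1$, define
\[
M_j=\max\Big\{\frac{E_j}{G_j},\ \max_{0\le k<j}\frac{E_j-E_k}{t_j-t_k}\Big\},\qquad
Q_j=\max\Big\{e^\rho-1,\ 0.45M_j+\sum_{k=j-5}^jq_k\Big\}.
\]
Call $[t_j,t_{j+1})$ slot $j$. Its target is $\Phi_j-\kappa$ if $\Phi_j<1$, and $1$ otherwise. The link is \textit{off} before $t_1$. In slot $j\ge1$, it is \textit{on} with power $Q_j$ as long as $B(t)$ is below the target.

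Since $0.45>1/e$, we have $g(Q_j)\ge g(M_j)-1$. Hence
\begin{equation}\label{eq:floor}
g(Q_j)\ge\max\Big(\rho,\ \frac{\Phi_j}{G_j}-1\Big)\ge\frac{\rho}{\rho+1}\,\frac{\Phi_j}{G_j}.
\end{equation}
Lemma \ref{lem:trackfeasible} bounds the margins that $\mathsf{TRACK}$ needs, and Lemma \ref{lem:tracktime} bounds its finish time.

\begin{lemma}\label{lem:trackfeasible}
$\mathsf{TRACK}$ satisfies \eqref{eq:margins} with $\beta=\ln(1/\kappa)+1/\rho+2\kappa$ and
\[
\alpha=e^\rho+7+0.45\big[(1+1/\rho)(\kappa+\ln(1/\kappa))+2+\ln(1+1/\eta)\big].
\]
\end{lemma}
\begin{proof}
We bound the consumption in slots $1,\dots,n$ by $\beta G_n$ and $\alpha E_n$. If the link is \textit{on} in slot $j$ after $b$ bits have been sent in total, then $\Phi_j\ge\min(1,b+\kappa)$. By \eqref{eq:floor} and $G_j\le G_n$, the \textit{on} time is at most
\[
\int_0^1\frac{db}{\max(\rho,\ \min(1,b+\kappa)/G_n-1)}\le G_n\int_{\kappa/G_n}^{1/G_n}\frac{dv}{\max(\rho,v-1)}+2\kappa G_n .
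\]
The function $1/\max(\rho,v-1)-1/v$ is non-positive on $(0,\rho]$. On $[\rho,\infty)$ it is non-negative, with integral $1/\rho$. This gives the stated $\beta$. Similarly, the \textit{on} times $d_j$ in the slots satisfy
\begin{equation}\label{eq:duty}
\sum_{j\le n}\frac{d_j}{G_j}\le\Big(1+\frac1\rho\Big)\int_0^1\frac{db}{\min(1,b+\kappa)}=\Big(1+\frac1\rho\Big)\Big(\kappa+\ln\frac1\kappa\Big).
\end{equation}

We turn to the energy. At most $\Phi_n\le E_n$ bits are sent, so the slots with $Q_j=e^\rho-1$ use at most $\varphi(\rho)E_n\le e^\rho E_n$. In the other slots, the terms $q_k$ use at most $6(1+\eta)^6E_n\le7E_n$. For the term $M_j$, the bound $G_j\le t_j$ gives
\[
M_j\le\frac{E_j}{G_j}+\sum_{k=1}^j(E_k-E_{k-1})\Big(\frac1{t_j-t_{k-1}}-\frac1{t_j}\Big).
\]
Multiply by $d_j$ and sum over $j\le n$. The first term contributes at most $E_n$ times \eqref{eq:duty}. In the second, $d_j\le\eta t_j$ shows that the coefficient of $E_k-E_{k-1}$ is at most
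\[
\sum_{i\ge1}\frac{\eta}{(1+\eta)^i-1}\le1+\int_1^\infty\frac{\eta\,dv}{(1+\eta)^v-1}=1+\frac{\eta\ln(1+1/\eta)}{\ln(1+\eta)}\le2+\ln(1+1/\eta).
\]
Adding these contributions gives the stated $\alpha$.
\end{proof}

\begin{lemma}\label{lem:tracktime}
$T_{\mathsf{TRACK}}\le\big((1+\eta)^2e^{\kappa(1+1/\rho)}+5\eta\big)T$.
\end{lemma}
\begin{proof}
Let $J$ be the least index with $t_J\ge T$. By \eqref{eq:Phi}, $\Phi_J\ge1$, so $J\ge1$. Thus $\ell_J\le\eta T$ and $t_{J+1}\le(1+\eta)^2T$. We may assume that $\mathsf{TRACK}$ has not finished by $t_{J+1}$. Let $i$ be the largest index with $\Phi_i<1$ and $B(t_{i+1})\ge\Phi_i-\kappa$. The index $0$ qualifies, and $i<J$. The link is \textit{on} throughout slots $i+1,\dots,J$, and slot $j$ is longer than $\ell_j$. So
\begin{equation}\label{eq:online}
B(t_{J+1})\ge\Phi_i-\kappa+\sum_{j=i+1}^J\ell_jg(Q_j).
\end{equation}

For $i\le j\le J$, let $V_j$ be the most bits carried by a power profile on $[I(t_i),t_j]$ that spends at most $E_k$ by time $t_k$, for each $i\le k\le j$. Then $V_i=\Phi_i$. Also $V_J\ge1$, because the offline transmissions before $t_i$ can be moved into $[I(t_i),t_i]$, which has length $G_i$.

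Let $L(\pi,q)=g(\pi)+g'(\pi)(q-\pi)$. For any $0\le\pi_i\le\dots\le\pi_j$,
\begin{equation}\label{eq:dual}
V_j\le G_iL(\pi_i,E_i/G_i)+\sum_{k=i+1}^j\ell_kL(\pi_k,q_k).
\end{equation}
To see this, bound $g$ by its tangent at $\pi_k$ on the interval ending at $t_k$. Then sum by parts, using that $g'(\pi_k)$ is positive and non-increasing in $k$.

As in \cite{YU}, consider the greatest convex minorant of the points $(I(t_i),0),(t_i,E_i),\dots,(t_j,E_j)$. Its slopes form a feasible profile. If they are used as the $\pi_k$, the terms containing $g'$ cancel on each linear piece. So this profile is optimal, and equality holds in \eqref{eq:dual}. Its last slope $p_j$ is the slope of a chord ending at $(t_j,E_j)$. Since $t_j-I(t_i)\ge G_j$, we have $p_j\le M_j$. Removing the last interval of the profile gives
\begin{equation}\label{eq:crude}
V_j-V_{j-1}\le\ell_jg(p_j)\le\ell_j\big(g(Q_j)+1\big).
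\end{equation}

We improve this for $j\ge i+6$. In \eqref{eq:dual}, use the optimal slopes for $V_{j-1}$, followed by $\pi=\max(p_{j-1},q_j)$. This gives $V_j-V_{j-1}\le\ell_jL(\pi,q_j)$. Put $z=(\pi-q_j)/(1+\pi)\in[0,1]$. From $e^{-z}\le1-(1-1/e)z$,
\[
e^{L(\pi,q_j)}=(1+\pi)e^{-z}\le1+\pi/e+(1-1/e)q_j\le1+p_{j-1}/e+q_j .
\]
Let $\tau$ be the left end of the chord with slope $p_{j-1}$. If $\tau>t_{j-6}$, then $p_{j-1}$ is a weighted average of some of $q_{j-5},\dots,q_{j-1}$. Otherwise,
\[
\frac{t_j-\tau}{t_{j-1}-\tau}\le1+\frac{(1+\eta)^5}5\le0.45e,
\]
and comparison with the chord from the same point to $(t_j,E_j)$ gives $p_{j-1}\le0.45eM_j$. In both cases $p_{j-1}/e+q_j\le Q_j$, and so $V_j-V_{j-1}\le\ell_jg(Q_j)$.

Use \eqref{eq:crude} for the at most five remaining indices, and sum over $j$. With \eqref{eq:online} and $V_J\ge1$, we get $B(t_{J+1})\ge1-\kappa-5\eta T$. After $t_{J+1}$, the link stays \textit{on} until it finishes. By \eqref{eq:floor}, its rate at time $t$ is at least $\rho/((\rho+1)t)$, and also at least $1$. So it sends $\kappa$ more bits by time $t_{J+1}e^{\kappa(1+1/\rho)}$, and the rest within a further $5\eta T$.
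\end{proof}

\begin{theorem}\label{thm:large}
For the Gaussian channel, $\sr(\lambda,\lambda)=1+(1+o(1))e^{-\lambda}$ as $\lambda\to\infty$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:main} and Lemma \ref{lem:Lambda}. For the upper bound, run $\mathsf{TRACK}$ with $\rho=\frac12\ln\lambda$, $\kappa=e^{-\lambda+2/\rho}$ and $\eta=\kappa/\lambda$. The margins in Lemma \ref{lem:trackfeasible} are $\beta=\lambda-1/\rho+2\kappa$ and $\alpha=(0.9+o(1))\lambda$. Both are at most $\lambda$ for large $\lambda$. By Lemma \ref{lem:tracktime}, the ratio is at most $1+(1+o(1))\kappa=1+(1+o(1))e^{-\lambda}$.
\end{proof}

\textit{Discussion:} For the Gaussian channel, the lower bound of Theorem \ref{thm:main} also describes equal margins at both ends of the range. It gives the right order of $2-\sr$ for small margins, and the exact leading term of $\sr-1$ for large ones.

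\section{Conclusions}
In this paper, we extended the two-competitive result for a harvesting transmitter and receiver to a trade-off between extra energy and finish time. For the Gaussian channel and deterministic algorithms, the trade-off is exact when $\alpha\ge\mu(\Lambda^{-1}(\beta))$, and asymptotically exact for large equal margins. We have not determined the exact ratio for all smaller $\alpha$. In particular, the constant in the square-root law is only shown to lie between $1/\sqrt2$ and $2$. It also remains open how much randomization helps when there are margins, and what can be achieved without a central controller.

\appendices
\section{Proof of Lemma \ref{lem:Lambda}}\label{app:Lambda}
The difference of the two sides of \eqref{eq:m} is jointly continuous in $(\kappa,m)$ and strictly increasing in $m$. So $m(\kappa)$ and $\Lambda(\kappa)$ are continuous. If $\kappa\ge(3-\sqrt5)/2$, then $w_1\le\sqrt\kappa$, so $m=\sqrt\kappa$ and $\Lambda(\kappa)=1+(1-\sqrt\kappa)^2$. In particular, $\Lambda(1)=1$.

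From \eqref{eq:F},
\[
\frac{\partial F}{\partial z}=\ln\frac z\kappa-\sum_{n:\,w_n>z}\ln\frac{w_n}z .
\]
This is increasing in $z$ and vanishes at $z=m$, so $\Lambda(\kappa)=\min_{z>0}F(\kappa,z)$. For fixed $z\le1$, $F$ is strictly decreasing in $\kappa\in(0,z]$. Since $m(\kappa)\ge\sqrt\kappa$,
\[
\Lambda(\kappa')\le F(\kappa',m(\kappa))<\Lambda(\kappa)\qquad\text{for }\kappa<\kappa'\le\sqrt\kappa .
\]
Repeating this step, and using continuity at $1$, shows that $\Lambda$ is strictly decreasing.

Next, $\Lambda(\kappa)\le F(\kappa,1)=\kappa+\ln(1/\kappa)$. Comparing the sum in \eqref{eq:Lambda} with an integral,
\[
\frac{(1-m)^2}{2\kappa}\le\sum_{n\ge0}(w_n-m)^+\le\Lambda(\kappa)-\kappa\le\ln\frac1\kappa .
\]
Thus $(1-m)\ln(1/\kappa)\to0$ as $\kappa\to0$. Since $\psi_m\ge0$ and $1-m+m\ln m\ge0$, we also have $\Lambda(\kappa)=F(\kappa,m)\ge m\ln(1/\kappa)$. Therefore $\Lambda(\kappa)=\ln(1/\kappa)+o(1)$, and the range of $\Lambda$ is $[1,\infty)$. \qed

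\end{document}
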